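\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Shat}{\hat{\mathcal{S}}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of sample bounds for data driven invariant set synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

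\begin{document}
\maketitle

\begin{abstract}
Positive invariant (PI) sets certify that a dynamical system respects its constraints. Strong, Kashani, Danielson, and Bridgeman gave a subdivision algorithm that computes a PI set of a Lipschitz system from sampled transitions. Their main result bounds the number of independent uniform samples needed for the output to contain, with high probability, a suitably scaled copy of a convex contractive set. This paper proves that bound from one observation about a single step of the algorithm and a union bound. No nets or auxiliary invariant sets are constructed. The original analysis takes the finest cells to have radius equal to the minimum radius $\tau$. The present proof gives the same constants for all finest radii from $\tau$ to $3\tau/2$, and covers the remaining radii with a larger contraction margin. An example shows that the original constants can fail above $3\tau/2$.
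\end{abstract}

\section{Introduction}

A trajectory that starts in a positive invariant (PI) set never leaves it, so a PI subset of the constraint set certifies safety for all time. When a model is known, such sets can be computed by repeatedly discarding the states that leave a candidate set in one step \cite{bertsekas,gilbert}. For nonlinear models, subdivision methods carry out this kind of pruning on finite collections of boxes \cite{gaio,liliu,brown}.

Without a model, one must work from sampled transitions. Convex optimization \cite{korda} and scenario methods \cite{wang} then give probabilistic guarantees. A known Lipschitz bound makes exact certificates possible. Strong, Kashani, Danielson, and Bridgeman obtained them first from samples at chosen states \cite{certificates} and then from arbitrary data \cite{strong}. Their algorithm always returns a PI set, which may be empty. Their main result \cite[Thm.~3]{strong} states that, given a contractive set $\Scal$, a suitable $\rho<1$, and enough uniform samples, the output contains $\rho\Scal$ with probability at least $1-\delta$.

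The proof in \cite{strong} obtains a random $\epsilon$-net following \cite[Lemma~3]{korda}. It uses two set coverage lemmas to build a PI union of cubes about the samples, builds a second PI set from a fully refined tree, and compares that set with the output. We dispense with these constructions by following $\rho\Scal$ itself: \emph{a cell that meets $\rho\Scal$ is never discarded}. The data are needed only to place a sample near the center of each finest cell. The deterministic bound \cite[Thm.~2]{strong} follows from the same observation.

The ingredients have clear precedents. That bisection with pruning preserves robustly invariant sets is known in the model-based setting from Li and Liu \cite{liliu} and Brown et al.\ \cite[Thm.~1]{brown}. The invariance argument of Theorem~\ref{thm:pi} and the two Minkowski function estimates in Lemma~\ref{lem:keep} come from \cite{strong}. That paper also notes that a cell centered in $\rho\Scal$ is not rejected outright. The union bound is the usual coupon collector estimate, and related estimates appear in \cite{korda,saoud}. Our contribution is the direct argument and the resulting constants. None of these earlier results is used without proof.

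One qualification is necessary. The algorithm has a minimum radius $\tau$, but it halves radii, so its finest radius $h$ can lie anywhere in $[\tau,2\tau)$. The proofs in \cite{strong} take $h=\tau$, although the statements omit this condition. For $h=\tau$ we recover both bounds in full, the probabilistic one under a weaker hypothesis. We also treat every other $h$, with margins that depend on $h$. The constants of \cite[Thm.~3]{strong} remain valid for $h\le3\tau/2$, and Section~\ref{sec:example} shows that they fail in general for each larger ratio $h/\tau$.

\subsection*{Notation and Preliminaries}

Throughout, $\norm{\cdot}$ is the max norm on $\mathbb{R}^n$, and $B_r(\x)$ is the closed cube of radius $r$ about $\x$, of volume $(2r)^n$. A C-set is a compact convex set with the origin in its interior. The Minkowski function $\psi(\x)=\inf\{t\ge0\mid\x\in t\Scal\}$ of a C-set $\Scal$ is subadditive and positively homogeneous \cite[Prop.~3.12]{blanchini}, and $t\Scal=\{\x\mid\psi(\x)\le t\}$. With $\bar u=\max_{\norm{\mathbf{u}}\le1}\psi(\mathbf{u})$, it follows that
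\begin{equation}\label{eq:gauge}
    \psi(\y)\le\psi(\x)+\bar u\norm{\y-\x}.
\end{equation}

\section{Problem Statement}

The system $\x^+=T(\x)$ is constrained to a bounded measurable set $\Xcal\subset\mathbb{R}^n$. All that is known about $T$ is a nonempty data set $\Dcal$ of $M$ pairs $(\x,T(\x))$ with $\x\in\Xcal$, and a constant $L>0$ with the following property.

\begin{assumption}\label{as:lip}
    $\norm{T(\x)-T(\y)}\le L\norm{\x-\y}$ for all $\x,\y$.
\end{assumption}

\begin{definition}
    A set $\mathcal{A}$ is PI if $T(\mathcal{A})\subseteq\mathcal{A}$. For $0\le\lambda<1$, a C-set $\Scal$ is $\lambda$-contractive if $T(\Scal)\subseteq\lambda\Scal$.
\end{definition}

The goal is to compute a PI subset of $\Xcal$, and to bound the amount of data needed for it to contain a scaled copy of an unknown contractive set.

\section{Algorithm for PI Set Synthesis}

This section recalls the algorithm of \cite{strong} and verifies that its output is PI.

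\subsection{Tree data structure}

\begin{definition}\label{def:tree}
    Each node $i$ of the finite tree $\Qcal$ stores a \emph{cell} $C_i=B_{\hat r_i}(\xhat_i)\subseteq\Xcal$, a pair $(\x_i,\x_i^+)\in\Dcal$, a label $s_i$, and the radius
    \[
        r_i=\hat r_i+\norm{\xhat_i-\x_i}.
    \]
    The cells of the leaves have disjoint interiors. A leaf is \emph{active} if $s_i=1$, and the \emph{candidate} $\Shat$ is the union of the cells of the active leaves. \emph{Dividing} a leaf halves every edge of its cell, creating $2^n$ active children. Each child receives a sample nearest to its center.
\end{definition}

Write $B_i^+=B_{Lr_i}(\x_i^+)$. The triangle inequality and Assumption~\ref{as:lip} give
\begin{equation}\label{eq:enclose}
    C_i\subseteq B_{r_i}(\x_i),\qquad T(B_{r_i}(\x_i))\subseteq B_i^+.
\end{equation}

\subsection{Algorithm}

Algorithm~\ref{alg} is \cite[Alg.~2]{strong} with the tests that change nothing omitted. As in the proof of \cite[Thm.~1]{strong}, it stops when no active leaf would be divided or relabeled. Our results hold for every order of processing the leaves.

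\begin{algorithm}
\caption{PI set synthesis \cite{strong}}\label{alg}
\begin{algorithmic}[1]
    \Require $\Qcal$ with all leaves active, $\tau>0$, $L$, $\Dcal$
    \While{some active leaf $i$ has $B_i^+\not\subseteq\Shat$}
        \If{$B_i^+\cap\Shat=\emptyset$}
            \State discard $i$ by setting $s_i=0$ \label{line:out}
        \ElsIf{$\hat r_i\ge2\tau$}
            \State divide $i$
        \Else
            \State discard $i$ by setting $s_i=-1$ \label{line:small}
        \EndIf
        \State update $\Shat$
    \EndWhile
    \State \Return $\Shat$
\end{algorithmic}
\end{algorithm}

Let $\Fcal$ consist of the initial leaf cells and all cells obtained from them by repeatedly dividing those of radius at least $2\tau$. This family is finite, and it contains every cell that is ever active.

\begin{theorem}\label{thm:pi}
    Under Assumption~\ref{as:lip}, Algorithm~\ref{alg} stops after finitely many iterations. Its output $\Shat\subseteq\Xcal$ is PI, and so is the union $\Ucal$ of the cubes $B_{r_i}(\x_i)$ over the final active leaves.
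\end{theorem}
\begin{proof}
    Each iteration permanently removes a member of $\Fcal$ from the active leaves, so the loop ends. At that point, \eqref{eq:enclose} and the stopping rule give
    \[
        T(\Shat)\subseteq T(\Ucal)\subseteq\bigcup_{i\text{ active}}B_i^+\subseteq\Shat\subseteq\Ucal.\qedhere
    \]
\end{proof}

\section{Sample Bounds}

It remains to show that the output is large when the system has a contractive set.

\begin{assumption}\label{as:set}
    The C-set $\Scal\subseteq\Xcal$ is $\lambda$-contractive, $\lambda<\rho<1$, and the initial candidate contains $\rho\Scal$.
\end{assumption}

The last condition is written this way in \cite[Thm.~2]{strong}. In \cite[Thm.~3]{strong} it is printed with the cubes $B_{r_i}(\x_i)$ in place of the cells. The form above is necessary for the conclusion, because the candidate never grows.

\subsection{Cells that are never discarded}

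Call a cell in $\Fcal$ \emph{terminal} if its radius is less than $2\tau$.

\begin{lemma}\label{lem:keep}
    Let Assumptions~\ref{as:lip} and~\ref{as:set} hold, and let $\varepsilon>0$ satisfy
    \begin{equation}\label{eq:margin}
        \lambda+\varepsilon L\bar u\le\rho\le1-\varepsilon\bar u.
    \end{equation}
    If $r_i\le\varepsilon$ whenever $C_i$ is terminal and meets $\rho\Scal$, then the output of Algorithm~\ref{alg} contains $\rho\Scal$.
\end{lemma}
\begin{proof}
    Division does not change $\Shat$, so it suffices to show that no cell meeting $\rho\Scal$ is discarded. Suppose that $C_i$ is the first, and take $\z\in C_i\cap\rho\Scal$. Just before this step, $\rho\Scal\subseteq\Shat$.

    The point $T(\z)$ lies in $B_i^+$ and in $\lambda\Scal\subseteq\Shat$, which rules out line~\ref{line:out}. Thus line~\ref{line:small} applies, $C_i$ is terminal, and $\norm{\x_i-\z}\le r_i\le\varepsilon$. By \eqref{eq:gauge},
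    \[
        \psi(\x_i)\le\rho+\varepsilon\bar u\le1.
    \]
    Contractivity now gives $\psi(\x_i^+)\le\lambda$, so every $\y\in B_i^+$ has
    \[
        \psi(\y)\le\lambda+\varepsilon L\bar u\le\rho.
    \]
    Hence $B_i^+\subseteq\rho\Scal\subseteq\Shat$, and the loop could not have selected $i$.
\end{proof}

\subsection{Deterministic and random sampling}

The next assumption makes explicit how the tree is initialized, with $\tau$ the minimum radius as in \cite{strong}.

\begin{assumption}\label{as:tree}
    (a) The initial cells are fixed before sampling and have radius at least $\tau$. (b) Any initial leaf that is already terminal carries a sample nearest to its center.
\end{assumption}

The terminal cells then form a fixed family with disjoint interiors and radii in $[\tau,2\tau)$. Let $h$ be their largest radius. The case $h=\tau$ occurs exactly when each initial radius is $\tau$ times a power of two. In that case the next result is \cite[Thm.~2]{strong}.

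\begin{theorem}\label{thm:det}
    Let Assumptions~\ref{as:lip}--\ref{as:tree} hold, and let \eqref{eq:margin} hold with $\varepsilon=h$. If the data are chosen so that $\x_i=\xhat_i$ for every cell in $\Fcal$, then Algorithm~\ref{alg} returns a PI set containing $\rho\Scal$. This requires at most $\tau^{-n}\vol(\Xcal)$ samples.
\end{theorem}
\begin{proof}
    Terminal cells have $r_i=\hat r_i\le h$, so Lemma~\ref{lem:keep} and Theorem~\ref{thm:pi} apply. There are at most $(2\tau)^{-n}\vol(\Xcal)$ terminal cells, and every other cell in $\Fcal$ has at least two children. Hence $|\Fcal|\le2(2\tau)^{-n}\vol(\Xcal)\le\tau^{-n}\vol(\Xcal)$.
\end{proof}

The main theorem follows in the same way. Its last sentence gives \cite[Thm.~3]{strong}.

\begin{theorem}\label{thm:main}
    Let Assumptions~\ref{as:lip}--\ref{as:tree} hold, and let $0<\delta<1$. Suppose that the states in $\Dcal$ are independent and uniform on $\Xcal$, with
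    \begin{equation}\label{eq:M}
        M\ge\frac{\log(1/\delta)+\log\vol(\Xcal)+n\log(1/\tau)}{-\log\bigl(1-\tau^n/\vol(\Xcal)\bigr)}.
    \end{equation}
    If \eqref{eq:margin} holds for some $\varepsilon\ge h+\tau/2$, then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a PI set containing $\rho\Scal$. In particular, when $h=\tau$, or more generally $h\le3\tau/2$, it suffices that
    \begin{equation}\label{eq:original}
        \lambda+2\tau L\bar u\le\rho\le1-2\tau\bar u.
    \end{equation}
\end{theorem}
\begin{proof}
    With $p=\tau^n/\vol(\Xcal)$, inequality \eqref{eq:M} says that $(1-p)^M\le\delta p$. Inside each terminal cell, take the concentric cube of radius $\tau/2$. These cubes are disjoint and each has probability $p$, so there are at most $1/p$ of them. The probability that one of them contains no sample is therefore at most $(1-p)^M/p\le\delta$. Otherwise, every terminal cell has $r_i\le h+\tau/2\le\varepsilon$, and Lemma~\ref{lem:keep} and Theorem~\ref{thm:pi} apply.
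\end{proof}

This completes the proof of the main result. Other choices of cubes in the union bound give two variants.

\begin{remark}
    If $h=\tau$ and \eqref{eq:original} holds, a sample anywhere in a terminal cell gives $r_i\le2\tau$. Using the whole cells therefore replaces $\tau$ by $2\tau$ in \eqref{eq:M}. For small $\tau$, this reduces the sample bound by a factor of about $2^n$.
\end{remark}

\begin{remark}
    If all terminal radii are at most $\tau$ and \eqref{eq:original} holds, Assumption~\ref{as:tree}(a) can be dropped. Use the cubes of a fixed grid of side $\tau$ that lie in $\Xcal$, of which there are at most $1/p$. If a terminal cell meets $\rho\Scal$, a grid cube containing its center lies within $2\tau$ of $\rho\Scal$, and hence in $\Scal\subseteq\Xcal$ by \eqref{eq:gauge}. A sample in that cube gives $r_i\le2\tau$.
\end{remark}

\section{Example}\label{sec:example}

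The following example is not needed for the proofs above. It shows that the restriction $h\le3\tau/2$ attached to \eqref{eq:original} cannot be relaxed.

\begin{proposition}
    Fix $c\in(3/2,2)$ and $\delta\in(0,1)$. There is a sequence of scalar instances with $h=c\tau$, satisfying Assumptions~\ref{as:lip}--\ref{as:tree}, \eqref{eq:M}, and \eqref{eq:original}, for which the probability that the output contains $\rho\Scal$ tends to zero.
\end{proposition}
\begin{proof}
    Take $T\equiv0$, $\Xcal=[-2,2]$, and $\Scal=[-1,1]$, with $\lambda=0$ and $\bar u=1$. Let $\Scal$ be the only initial cell, with a sample nearest to its center. Set
    \[
        \tau=2^{-k}/c,\qquad\rho=1-2\tau,\qquad L=\rho/(2\tau),
    \]
    and let $k\to\infty$. Then $h=2^{-k}$ and \eqref{eq:original} holds. Let $M$ be the least integer satisfying \eqref{eq:M}, so that $M\sim(4/\tau)\log(1/\tau)$.

    A leaf that is active at termination has $[-Lr_i,Lr_i]\subseteq[-1,1]$. Thus $r_i\le1/L=h+d$, where $d=(2-c+o(1))\tau$. For large $k$ we have $0<d<h$, so this leaf is terminal and has a sample within $d$ of its center. The set $\rho\Scal$ meets the interior of each of the $1/h$ terminal cells. The output can therefore contain $\rho\Scal$ only if $Z=0$, where $Z$ counts the terminal centers with no sample within $d$.

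    The intervals of radius $d$ about these centers are disjoint, and each has probability $d/2$. Hence
    \[
        \mathbb{E}Z=h^{-1}(1-d/2)^M=\tau^{3-2c+o(1)}\to\infty.
    \]
    Two such intervals are both empty with probability $(1-d)^M\le(1-d/2)^{2M}$, so $\operatorname{Var}Z\le\mathbb{E}Z$. Chebyshev's inequality gives $\mathbb{P}(Z=0)\le1/\mathbb{E}Z\to0$.
\end{proof}

In this example, the initial cube $B_{r_i}(\x_i)$ lies in $\Xcal$ whenever some sample lies in $[-1/2,1/2]$. The initialization condition printed in \cite[Thm.~3]{strong} thus also holds, with probability tending to one.

The same system shows that $h$ cannot be replaced by $\tau$ in Theorem~\ref{thm:det}. Take any $c\in(1,2)$, $\rho=1-\tau$, and $L=\rho/\tau$. For large $k$ every cell has $Lr_i\ge Lh>1$, so the output is empty.

\section{Conclusions}

Under the margin condition \eqref{eq:margin}, the algorithm of \cite{strong} never discards a cell that meets $\rho\Scal$, provided that the terminal cells have nearby samples. Counting cells then gives the deterministic sample bound, and a union bound gives the probabilistic one. The argument also shows how the margin depends on the finest radius: the original probabilistic constants hold for $h\le3\tau/2$, and this threshold is sharp.

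\end{document}
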